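# CDMC: An Accelerated Cross-Device Federated Learning Algorithm for Biased Responders

Claude

*Autonomous unpublished manuscript*

## Abstract

A cross-device server learns from the clients that answer first, and these need not represent the population. Suppose that the average loss of each responding cohort is chosen adversarially, with curvature within a factor $1\pm\gamma$ of the population loss. For condition number $\kappa$, gradient descent tolerates this bias at a cost proportional to $\kappa$. To our knowledge, no sublinear dependence on $\kappa$ was known for any fixed $\gamma>0$. In this paper, we show that the optimal dependence is $\kappa^{1/2+\Theta(\gamma)}$ for small $\gamma$, when each cohort uploads one linear combination of gradients. Our algorithm, Cross-Device Multiscale Correction (CDMC), extends the recursive global correction of Xie et al. (2023) to all dyadic time lags. It applies to every smooth strongly convex objective and reaches the optimal error floor. The lower bound holds for all randomized algorithms. For quadratic objectives we find the exact optimal linear rate for every $\gamma\in(0,1)$, and the exponent of $\kappa$ is $\pi/(2\pi-2\arcsin\gamma)$.

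## 1 Introduction

Cross-device Federated Learning (FL) trains a model on a large population of unreliable devices. Deployed systems contact more devices than they need and discard the late ones (Bonawitz et al. 2019). Response times can be correlated with the data, so this practice introduces a selection bias that is unknown and changes over time. Kairouz et al. (2021) list such bias among the open challenges of the field.

The CDMA algorithm of Xie et al. (2023) solves minimax problems with first responders. Its key device is a global correction built recursively from gradient differences. Each cohort evaluates its gradient at two consecutive iterates and uploads one combined vector, so the error of the difference shrinks with the distance moved. Their analysis assumes that responders follow the population distribution.

We use this device to answer a different question: *how much of Nesterov's acceleration survives when the responders are biased?* An adversary can report higher curvature while a momentum method approaches the minimizer and lower curvature after it overshoots. This feeds energy into the oscillation. Enough ordinary damping to stop it at every frequency also destroys the acceleration.

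Our contributions are the following.

1. We design CDMC, which reaches relative accuracy $\varepsilon$, up to an unavoidable floor, with $O(\kappa^{1/2+50\gamma}\log\kappa\log(1/\varepsilon))$ uploads when $\gamma\le2^{-12}$. Each upload involves at most two points, and clients keep no state.
2. We prove that every randomized algorithm needs $\Omega(\kappa^{p}\log(1/\varepsilon))$ uploads for small $\varepsilon$, where
$$p=p(\gamma):=\frac{\pi}{2\pi-2\arcsin\gamma}\ \ge\ \frac12+\frac{\gamma}{2\pi}.$$
3. For quadratics we match this lower bound for all $\gamma\in(0,1)$, including the exact linear rate. For example, if curvature varies by a factor of three, the optimal dependence is $\kappa^{3/5}$.

**Notation.** We write $\|x\|_A^2=x^\top Ax$. The Bregman divergence of $f$ is $D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$, and $\tilde D$ is that of $\tilde f$. Scalar sequences vanish at negative indices. For such a sequence, $\Delta a(j)=a(j)-a(j-1)$ and $\bar a(j)=\sum_{i\le j}a(i)$.

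## 2 Related Works

**Federated learning with irregular participation.** Wang and Ji (2022) study arbitrary participation patterns, and Su et al. (2023) study adversarial dropouts. Mahran et al. (2026) and Tyurin (2026) treat workers with unequal speeds and data. These works do not concern acceleration in $\kappa$. Statistical preconditioning (Hendrikx et al. 2020) accelerates under a relative curvature condition like ours, but needs repeated access to one fixed surrogate loss.

**Acceleration with inexact gradients.** Devolder et al. (2014) show that fast gradient methods accumulate oracle errors, and Golub and Overton (1988) analyze inexact Chebyshev iteration. Under relative Euclidean error, the strongly convex analyses we know retain the accelerated rate only if the error decays polynomially in $\kappa$ (Gannot 2022; Vasin et al. 2023). Acceleration with *unbiased* samples is known for least squares (Jain et al. 2018), generalized linear prediction (Chen et al. 2026), and finite sums without indices (Arjevani et al. 2020). Those results rely on averaging out the noise, which is impossible here.

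**Sources of our techniques.** The correction in CDMA descends from SARAH (Nguyen et al. 2017), STORM (Cutkosky and Orabona 2019) and Mime (Karimireddy et al. 2021). Differences at nested scales appear in Zhou et al. (2018). Damping all frequencies equally is an idea of Bode (1945), our energy argument is of the Zames–Falb (1968) type, and zero-sum kernels are standard in wavelet analysis. The quadratic method combines conformal design (Eiermann et al. 1985; Khargonekar and Tannenbaum 1985) with the small-gain argument (Zames 1966). The lower bound is a nonsymmetric version of Nesterov's (2004) chain, randomly rotated as in Woodworth and Srebro (2016).

## 3 Problem Setting and Algorithm

We minimize $f(x)=\mathbb E_{i\sim\mathcal D}[f_i(x)]$ over $\mathbb R^d$. In one *query*, the server chooses finitely many points $y_j$ and real coefficients $a_j$. An adversary, who sees the query and the whole past, then chooses a cohort with average loss $\tilde f$. The server receives the single vector
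$$\textstyle\sum_j a_j\nabla\tilde f(y_j).\tag{1}$$
The function $\tilde f$ may change with every query, and the cost is the number of queries. Plain gradients and the gradient collection messages of CDMA have the form (1).

For $0<\gamma\le2^{-12}$, set $\beta=128\gamma$ and $\rho=1-\beta\ge31/32$. Let $J$ be the least integer with $(4\rho)^J\ge2^{16}\kappa$, and let
$$K=2^J,\qquad m=0.7\rho^J,\qquad \tau=40/K,\qquad \eta=1/(4L),$$
where $L$ is the smoothness constant of $f$. Let $\phi_l$ be the probability mass function of the sum of two independent uniform variables on $\{0,\dots,2^l-1\}$. Define $c_{-1}=0$, $c_l=(\rho^l+c_{l-1})/2$, and the kernels
$$k_l(j)=c_l\sum_{i=0}^5R_i\,\phi_l(j-i2^l),\qquad (R_0,\dots,R_5)=\tfrac1{16}(21,-1,-10,-6,-3,-1).\tag{2}$$

> **Algorithm 1: One stage of CDMC.**
>
> **Input:** $y_0$. Set $x_0=y_0$, and $y_n=y_0$ for $n<0$. Query $g=\nabla\tilde f(y_0)$.
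>
> **For** $t=0,\dots,K-1$:
>
> 1. If $t\ge1$, query $r_{l,t}=\nabla\tilde f(y_t)-\nabla\tilde f(y_{t-2^l})$ for each $l=0,\dots,J$. Set $r_{l,t}=r_{J,t}$ for $l>J$.
> 2. Form $u_t=mg+\sum_{l\ge0}\sum_{n=1}^tk_l(t-n)\,r_{l,n}$.
> 3. Set $x_{t+1}=y_t-\eta u_t$ and $y_{t+1}=x_{t+1}+(1-\tau)(x_{t+1}-x_t)$.
>
> **Output:** $y_t$ for a uniformly random $t\in\{0,\dots,K-1\}$.

CDMC repeats this stage, starting each from the previous output. All levels $l\ge J$ compare $y_t$ with $y_0$, so they share one query, and their scalar weights can be summed in advance.

**(i) Gradient collection phase (steps 1–2).** CDMA collects differences at lag one. We collect them at every dyadic lag, and a reply at lag $2^l$ stays in the correction for only $O(2^l)$ steps. Each kernel sums to zero, so a persistent bias cannot build up into a drift.

**(ii) Parameter update phase (step 3).** The server takes a Nesterov step along $u_t$. With exact replies, $u_t-mg$ is the current gradient minus a power-law average of past gradients. This removes a fraction of order $\beta$ of the energy at every time scale, more than the adversary can add. It also weakens the useful signal by the factor $\rho^J$, which is the source of the extra $\kappa^{O(\gamma)}$.

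## 4 Convergence Analysis

We state the results here and prove them in Appendix A.

**Assumption 1 (Smoothness and strong convexity).** The function $f$ is $L$-smooth and $\mu$-strongly convex, with minimizer $x^*$ and $\kappa=L/\mu\ge2$.

**Assumption 2 (Bounded responder bias).** Every cohort loss $\tilde f$ is differentiable and satisfies
$$(1-\gamma)D\le\tilde D\le(1+\gamma)D,\qquad \|\nabla\tilde f(x^*)\|\le\zeta.$$

We measure progress by $\Psi(y)=\langle\nabla f(y),y-x^*\rangle$. With $F(y)=f(y)-f(x^*)$, we have $\Psi(y)=F(y)+D(x^*,y)\ge\mu\|y-x^*\|^2$.

### 4.1 Analysis of CDMC

**Theorem 1.** *Let Assumptions 1–2 hold with $0<\gamma\le2^{-12}$. A stage of CDMC makes $O(\kappa^{1/2+50\gamma}\log\kappa)$ queries. Against every adversary, the output $y^{(N)}$ of $N$ stages satisfies*
$$\mathbb E\,F(y^{(N)})\le0.7^N\,\Psi(y^{(0)})+20\zeta^2/\mu.$$

The floor $\zeta^2/\mu$ is optimal up to a constant. The objectives $\frac\mu2(x\pm\zeta/\mu)^2$ both admit the cohort loss $\frac\mu2x^2$, and every point has error at least $\zeta^2/(2\mu)$ on one of them.

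### 4.2 Analysis of the Quadratic Case

For $\gamma\in(0,1)$, let
$$\mathcal S=\bigcup_{\lambda\in[\mu,L]}\{w\in\mathbb C:|w-\lambda|\le\gamma\lambda\}.$$
This compact convex set is symmetric about the real axis. Let $\psi$ map the unit disk conformally onto its complement in the Riemann sphere, with a pole of negative residue at $0$. By symmetry, $\psi$ has real Laurent coefficients and maps $(0,1)$ increasingly onto $(-\infty,(1-\gamma)\mu)$. Define $q\in(0,1)$ by $\psi(q)=0$, and put $\hat\kappa=\kappa/(1-\gamma)$.

The function $h(z)=(z-1)/(z\psi(qz))=\sum_jh_jz^j$ is analytic for $|z|<1/q$. Consider the method
$$x_{t+1}=x_t-\sum_{j=0}^th_j\,g_{t-j},\qquad g_t=\nabla\tilde f(x_t).\tag{3}$$

**Theorem 2.** *We have $\log(1/q)\ge\hat\kappa^{-p}/20$ and $1-q\le8\hat\kappa^{-p}$. Let $f$ be quadratic with Hessian $A$, and let Assumptions 1–2 hold with $\zeta=0$. Then for every $r\in(q,1)$, method (3) satisfies*
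$$\|x_T-x^*\|_A\le\frac{5\,(q/r)^T}{(1-r)^3(1-q/r)}\,\|x_0-x^*\|_A.$$

Letting $r\to1$ gives the asymptotic rate $q$. Taking $r=\sqrt q$ shows that $O(\hat\kappa^p\log(\hat\kappa/\varepsilon))$ queries suffice.

**Remark 1.** Theorem 2 also accelerates consensus over time-varying graphs. Suppose their Laplacians satisfy $(1-\gamma)W\preceq W_t\preceq(1+\gamma)W$ for a connected Laplacian $W$ with condition number $\chi$. Apply (3) with $g_t=W_tx_t$ on the complement of the constant vector. For fixed $\gamma$, consensus takes $O(\chi^p\log(\chi/\varepsilon))$ rounds, even if the graphs share no edges. For unrestricted time-varying networks, a linear dependence on $\chi$ is necessary (Kovalev et al. 2021).

### 4.3 Lower Bound

**Theorem 3.** *Fix $\gamma\in(0,1)$, $q_0\in(0,q)$, and a randomized algorithm that starts at $0$ and makes $T$ queries. In a large enough dimension, there are a quadratic $f$ and an adversary satisfying Assumptions 1–2 with $\zeta=0$ such that the output $\hat x$ obeys*
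$$\|\hat x-x^*\|\ge\tfrac12q_0^T\|x^*\|>0$$
*with probability at least $0.9$. If $\gamma\le2/\pi$, the cohorts can be obtained from one Gaussian least-squares population by reweighting it with densities in $[1-\pi\gamma/2,\,1+\pi\gamma/2]$.*

On this instance $\mathbb EF(\hat x)\ge q_0^{2T}\Psi(0)/(9\kappa)$. Hence, for $\kappa\ge256$ and $\varepsilon\le\kappa^{-2}$, achieving $\mathbb EF(\hat x)\le\varepsilon\Psi(0)$ takes $\Omega(\hat\kappa^p\log(1/\varepsilon))$ queries. In particular, Nesterov's rate is unattainable unless $\gamma=O(1/\log\kappa)$. At that level of bias, CDMC attains it up to a factor $\log\kappa$.

| Method | Objective | Bias | Dependence on $\kappa$ |
|---|---|---|---|
| Gradient descent | general | $\gamma<1$ | $\kappa$ |
| **CDMC** | general | $\gamma\le2^{-12}$ | $\kappa^{1/2+50\gamma}$ |
| **Method (3)** | quadratic | $\gamma<1$ | $\kappa^{p(\gamma)}$ |
| **Lower bound** | quadratic | $\gamma<1$ | $\kappa^{p(\gamma)}$ |

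Table 1: Query costs for fixed $\gamma>0$ and $\zeta=0$, omitting logarithmic factors.

## 5 Conclusion and Future Work

Responder bias of size $\gamma$ raises the exponent of accelerated optimization from $1/2$ to $1/2+\Theta(\gamma)$, and to exactly $p(\gamma)$ for quadratics. For general convex objectives we have not determined the exact exponent, nor shown acceleration for large $\gamma$. Our constants are not optimized, and we report no experiments. The lower bound concerns queries of the form (1). It does not cover local training, function values, or several vectors from the same cohort.

## A Deferred Analysis

### A.1 Discussions on Assumption 2

For twice differentiable losses, the first condition says $(1-\gamma)\nabla^2f\preceq\nabla^2\tilde f\preceq(1+\gamma)\nabla^2f$. It is a multiplicative counterpart of the Hessian dissimilarity condition of Xie et al. (2023), imposed only on cohort averages.

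Individual clients need not be similar. If the $f_i$ are convex and the responders have a density in $[1-\gamma,1+\gamma]$ with respect to $\mathcal D$, the assumption holds with $\zeta=\gamma\,\mathbb E\|\nabla f_i(x^*)\|$. It also covers finite cohorts whose losses are mixtures of fixed convex class losses, with class proportions within a factor $1\pm\gamma$ of the population's.

### A.2 Additional Notation and a Useful Lemma

Define the net kernel $\sigma(j)=\sum_l\big(k_l(j)-k_l(j-2^l)\big)$. For a family $(a_l)$ of sequences, write
$$[a](j)=\sum_{l\ge0}\big(|a_l(j)|+|a_l(j-2^l)|\big).$$
By induction, $c_l\le\rho^{l+1}/(2\rho-1)\le\frac{31}{30}\rho^l$. Thus all sums below converge absolutely.

**Lemma 1.**

- (a) $\sigma=\phi_0-\beta\sum_{l\ge1}\rho^{l-1}\phi_l$. In particular, $\sum_j\sigma(j)=0$, and $\sigma(j)\le0$ for $j\ge1$.
- (b) $\Delta\sigma(j)-\gamma[\Delta k](j)$ is nonnegative for $j\ne1$, and at least $-2$ for $j=1$.
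- (c) $\sigma(0)+\gamma[k](0)\le2$, and $\gamma[k](j)\le\frac14|\sigma(j)|$ for $j\ge1$.
- (d) For $0\le j<K$, we have $\bar\sigma(j)\ge\rho^{J+1}$ and $\gamma[\bar k](j)\le\bar\sigma(j)/200$. Moreover, $\sum_{j<K}\bar\sigma(j)\le\frac{16}{15}K\rho^J$.

*Proof.* (a) Identify sequences with generating functions in $z$, and put $w=z^{2^l}$. Then $\phi_{l+1}=\phi_l(1+w)^2/4$ and $\phi_{l+2}=\phi_l(1+w+w^2+w^3)^2/16$. Hence $2\phi_l-3\phi_{l+1}+\phi_{l+2}=\phi_lQ(w)$, where $Q(w)=(1-w)\sum_iR_iw^i$ has coefficients
$$(Q_0,\dots,Q_6)=\tfrac1{16}(21,-22,-9,4,3,2,1).$$
With $V_l=\phi_l-\phi_{l+1}$, this gives $(1-w)k_l=c_l(2V_l-V_{l+1})$. Since $2c_l-c_{l-1}=\rho^l$, summing over $l$ yields $\sigma=\sum_l\rho^lV_l$, which is (a).

(b) The sequence $\Delta\phi_l$ equals $4^{-l}$ on $[0,2^l)$, equals $-4^{-l}$ on $[2^l,2^{l+1})$, and vanishes elsewhere. Therefore $\Delta k_l(j)=c_l4^{-l}Q_{\lfloor j/2^l\rfloor}$.

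Let $2^a\le j<2^{a+1}$ with $a\ge1$. By (a),
$$\Delta\sigma(j)=\beta\Big(\rho^{a-1}4^{-a}-\sum_{l>a}\rho^{l-1}4^{-l}\Big)\ge\tfrac23\beta\rho^{a-1}4^{-a}.$$
Only levels $l\ge a-2$ contribute to $[\Delta k](j)$. For $i=\lfloor j/2^l\rfloor$, the quantity $16(|Q_i|+|Q_{i-1}|)$ is at most $7$, $31$, $43$ and $21$ when $l=a-2$, $l=a-1$, $l=a$ and $l>a$, respectively. Thus
$$[\Delta k](j)\le\tfrac{31}{30}\rho^{a-2}4^{-a}\big(7+\tfrac{31}4+\tfrac{43}{16}+\tfrac7{16}\big)\le20\rho^{a-1}4^{-a}.$$
As $\beta=128\gamma$, we obtain
$$\gamma[\Delta k](j)\le\tfrac14\Delta\sigma(j)\qquad(j\ge2).\tag{4}$$
For $j\in\{0,1\}$, use $[\Delta k](j)\le\frac{31}{30}\cdot\frac{43}{16}\cdot\frac43\le4$, together with $\Delta\sigma(0)\ge1-\beta/3$ and $\Delta\sigma(1)\ge-1-\beta/3$.

(c) We have $\sigma(0)\le1$ and $[k](0)=[\Delta k](0)\le4$. Each $k_l$ has finite support, so $[k](j)\le\sum_{i>j}[\Delta k](i)$. For $j\ge1$, apply (4) and $\sum_{i>j}\Delta\sigma(i)=|\sigma(j)|$.

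(d) Let $a\ge0$ be the least integer with $j<2^a$. Then $a\le J$ and $\bar\phi_l(j)\le\min\{1,4^{a-l}\}$. By (a), $\bar\sigma(j)\ge\rho^a(1-\beta/3)\ge\rho^{a+1}$.

The positive and negative parts of $(R_i)$ both have mass $21/16$. Hence $|\bar k_l(j)|\le\frac{21}{16}c_l\bar\phi_l(j)$, and $\bar k_l(j)=0$ for $j\ge7\cdot2^l$. Only levels $l\ge a-3$ contribute to $[\bar k](j)$, so
$$[\bar k](j)\le\tfrac{21}8\cdot\tfrac{31}{30}\cdot\tfrac{13}3\,\rho^{a-3}\le14\rho^{a+1}\le14\bar\sigma(j).$$
Now use $14\gamma\le1/200$.

Finally, $\phi_l$ has mean below $2^l$, so $\sum_{j<K}(1-\bar\phi_l(j))\le\min\{2^l,K\}$. Therefore
$$\sum_{j<K}\bar\sigma(j)\le\beta\sum_{l\ge1}\rho^{l-1}\min\{2^l,K\}\le\frac{K\rho^J}{1-2\beta}\le\tfrac{16}{15}K\rho^J.\qquad\square$$

### A.3 Proofs of the Results in Section 4.1

Fix one stage and any behavior of the adversary. Write $D_n(x)=D(x,y_n)$ and $Z=5\zeta^2/\mu$. Strong convexity gives $\zeta\|x-x^*\|\le F(x)/9+Z$.

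We attach an affine function to each reply, using the loss $\tilde f$ of the cohort that sent it. The vector $g$ is the gradient of
$$P(x)=\tilde f(x)-\tilde f(x^*)-\tilde D(x,y_0).$$
Since $\tilde f(x)-\tilde f(x^*)=\tilde D(x,x^*)+\langle\nabla\tilde f(x^*),x-x^*\rangle$, Assumption 2 gives
$$P\ge\tfrac78F-Z-(1+\gamma)D_0,\qquad P(y_0)\le2\Psi(y_0)+Z,\qquad P(x^*)\le-(1-\gamma)D_0(x^*).\tag{5}$$
The vector $r_{l,n}$ is the gradient of the affine function
$$\tilde D(\cdot,y_{n-2^l})-\tilde D(\cdot,y_n)=D_{n-2^l}-D_n+E_{l,n},\qquad|E_{l,n}|\le\gamma(D_n+D_{n-2^l}).$$
Recall that $D_n=D_0$ for $n\le0$. It follows that $u_t$ is the gradient of the affine function
$$\ell_t=mP-\sum_{j\ge0}\sigma(j)D_{t-j}+\sum_{l\ge0}\sum_{n=1}^tk_l(t-n)E_{l,n}.\tag{6}$$

**Lemma 2.** The following hold, the first two pointwise.

- (a) $\ell_t\ge m(\frac78F-Z)-2D_t$ for $0\le t<K$.
- (b) $\ell_{t-1}-\ell_t\ge-2D_{t-1}$ for $1\le t<K$.
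- (c) $\sum_{t<K}\ell_t(x^*)\le-m\sum_{t<K}D_t(x^*)+0.54\,mKD_0(x^*)$.

*Proof.* (a) The last term of (6) is at least $-\gamma\sum_j[k](j)D_{t-j}$. By Lemma 1(a) and (c),
$$\ell_t\ge mP-2D_t+\tfrac34\sum_{j\ge1}|\sigma(j)|D_{t-j}\ge mP-2D_t+\tfrac34\bar\sigma(t)D_0,$$
where we kept only the lags $j>t$. Since $\frac34\rho^{J+1}\ge(1+\gamma)m$, Lemma 1(d) and (5) give the claim.

(b) Subtracting two instances of (6) gives
$$\ell_{t-1}-\ell_t\ge\sum_{j\ge0}\big(\Delta\sigma(j)-\gamma[\Delta k](j)\big)D_{t-j}.$$
Apply Lemma 1(b).

(c) Put $B_n=D_n(x^*)$ and $S=\sum_{j<K}\bar\sigma(j)$. Summing (6) over $t$ gives
$$\sum_{t<K}\ell_t(x^*)=mKP(x^*)-\sum_{n=0}^{K-1}\bar\sigma(K-1-n)B_n+SB_0+\sum_l\sum_{n=1}^{K-1}\bar k_l(K-1-n)E_{l,n}(x^*).$$
Separate the terms $B_{n-2^l}$ with $n-2^l\le0$, which equal $B_0$. The double sum is then at most
$$\gamma\sum_{n=1}^{K-1}[\bar k](K-1-n)B_n+\gamma B_0\sum_{j<K}[\bar k](j).$$
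Lemma 1(d) and (5) now yield
$$\sum_{t<K}\ell_t(x^*)\le-\tfrac{199}{200}\rho^{J+1}\sum_{n=0}^{K-1}B_n+\Big(\tfrac{201}{200}\cdot\tfrac{16}{15}\rho^J-(1-\gamma)m\Big)KB_0.$$
Substitute $\rho^J=m/0.7$. $\square$

*Proof of Theorem 1.* Define $v_t$ by $y_t=(1-\tau)x_t+\tau v_t$. Then $v_0=y_0$ and $v_{t+1}=v_t-(\eta/\tau)u_t$. Expanding the square gives
$$\frac{\tau^2}{2\eta}\big(\|v_t-x^*\|^2-\|v_{t+1}-x^*\|^2\big)=\tau\langle u_t,y_t-x^*\rangle+(1-\tau)\langle u_t,x_{t+1}-x_t\rangle+(\tfrac12-\tau)\eta\|u_t\|^2.\tag{7}$$
We sum over $0\le t<K$ and write $\Psi_0=\Psi(y_0)$.

For the first inner product, $\langle u_t,y_t-x^*\rangle=\ell_t(y_t)-\ell_t(x^*)$ and $D_t(y_t)=0$. Lemma 2(a) and (c) give
$$V:=\sum_t\langle u_t,y_t-x^*\rangle\ge\tfrac78m\sum_t\Psi(y_t)-mK(0.54\Psi_0+Z).\tag{8}$$
For the second, use Lemma 2(a) and (b), the bound (5), and $D_t(x_{t+1})\le\frac L2\eta^2\|u_t\|^2$:
$$\begin{aligned}\sum_t\langle u_t,x_{t+1}-x_t\rangle&=\ell_{K-1}(x_K)-mP(y_0)+\sum_{t=1}^{K-1}(\ell_{t-1}-\ell_t)(x_t)\\&\ge-2m(\Psi_0+Z)-L\eta^2\sum_t\|u_t\|^2.\end{aligned}$$
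Since $K\ge256$, we have $\tau\le1/4$, so $(\frac12-\tau)\eta\ge L\eta^2$. Thus (7) implies
$$\tau V\le2\kappa\tau^2\Psi_0+2m(\Psi_0+Z).$$
Using $\tau=40/K$ and $mK^2\ge0.7\cdot2^{16}\kappa$, we get $V\le mK(0.06\Psi_0+0.05Z)$. Together with (8), this gives
$$\frac1K\sum_{t<K}\Psi(y_t)\le0.7\Psi_0+6\zeta^2/\mu.$$
The output index is independent of the stage. Taking expectations and iterating proves the error bound.

A stage makes at most $K(J+1)$ queries. By the minimality of $J$, we have $K\le2(2^{16}\kappa)^{1/(2-\delta)}$ with $\delta=\log_2(1/\rho)\le1.49\beta$. Finally, $1/(2-\delta)\le\frac12+0.39\beta\le\frac12+50\gamma$. $\square$

### A.4 Proofs of the Results in Section 4.2

Let $G=-\log|\psi^{-1}|$ outside $\mathcal S$ and $G=0$ on $\mathcal S$. This is the Green function of the complement of $\mathcal S$ with pole at infinity. It is continuous and subharmonic on $\mathbb C$, harmonic off $\mathcal S$, and equals $\log|w|+O(1)$ at infinity. Also $G(0)=\log(1/q)$. Put $\theta=\arcsin\gamma$.

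*Proof of Theorem 2.* **Lower bound on $\log(1/q)$.** The set $\mathcal S$ lies in the sector $|\arg w|\le\theta$ and in the disk $|w|\le2L$. The second inclusion gives $G\ge\log2$ on $|w|=4L$.

Let $b(w)=\operatorname{Re}(-w)^p$ outside the sector and $b=0$ inside it. Since $p(\pi-\theta)=\pi/2$, this function is continuous, nonnegative and subharmonic. The maximum principle on $\{|w|<4L\}\setminus\mathcal S$ gives $G\ge(\log2)(4L)^{-p}b$. Averaging over the circle $|w|=(1-\gamma)\mu$ yields
$$G(0)\ge\frac{\log2}{\pi p}(4\hat\kappa)^{-p}\ge\hat\kappa^{-p}/20.$$

**Upper bound on $1-q$.** Let $c=(L-\mu)/4$ and $\psi_1(z)=(1-\gamma)\mu-c(1-z)^{1/p}/z$. For $z=e^{i\omega}$ with $0<\omega<2\pi$,
$$-(1-z)^{1/p}/z=\big(2\sin\tfrac\omega2\big)^{1/p}e^{i\vartheta},\qquad\vartheta=\theta(1-\omega/\pi).$$
This number is at distance $a|\sin\vartheta|\le\gamma a$ from $a=(2\sin\frac\omega2)^{1/p}/\cos\vartheta$. Moreover, $a\le4$ because $\cos\vartheta\ge\sin\frac\omega2$. Hence $\psi_1(z)$ is within $\gamma(\mu+ca)$ of $\mu+ca\in[\mu,L]$, and $\psi_1$ maps the unit circle into $\mathcal S$.

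The function $G(\psi_1(z))+\log|z|$ is subharmonic in the punctured disk, bounded near $0$, and zero on the circle. It is therefore nonpositive. The function $\psi_1$ has a zero $q_1\in(0,1)$, and evaluating there gives $q\ge q_1$. Since $c(1-q_1)^{1/p}\le(1-\gamma)\mu$ and $c\ge L/8$, we get $1-q\le8\hat\kappa^{-p}$.

**Convergence.** Translate so that $x^*=0$, and write $g_t=Ax_t+e_t$. By Assumption 2, $\tilde f-f$ is $\gamma$-smooth in the norm $\|\cdot\|_A$ and stationary at $0$. Thus $\|e_t\|_{A^{-1}}\le\gamma\|x_t\|_A$.

For $\lambda\in[\mu,L]$, let $\Theta_\lambda=\lambda/(\lambda-\psi)$. This function is univalent on the unit disk, with $\Theta_\lambda(0)=0$, $\Theta_\lambda(q)=1$ and $|\Theta_\lambda|<1/\gamma$. Let $X=\sum_tx_tz^t$ and $E=\sum_te_tz^t$ be formal power series. Then (3) reads $(1-z)X=x_0-zh(z)(AX+E)$, which rearranges to
$$A^{1/2}X=\frac{I-\Theta_A(qz)}{1-z}A^{1/2}x_0-\Theta_A(qz)A^{-1/2}E.\tag{9}$$
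Both matrix functions are analytic for $|z|<1/q$.

On the circle $|z|=\varrho:=r/q$, the Schwarz lemma gives $\|\Theta_A(qz)\|\le r/\gamma$. Koebe's growth theorem states that a univalent $\Theta$ with $\Theta(0)=0$ satisfies
$$\frac{|w|}{(1+|w|)^2}\le\frac{|\Theta(w)|}{|\Theta'(0)|}\le\frac{|w|}{(1-|w|)^2}.$$
With $\Theta_\lambda(q)=1$, it gives the second bound $\|\Theta_A(qz)\|\le4\varrho/(1-r)^2$.

Let $Y^2=\sum_{t\le T}\varrho^{2t}\|x_t\|_A^2$. The coefficients of (9) up to order $T$ involve only $e_0,\dots,e_T$. Truncating $E$ and applying Parseval's identity gives
$$Y\le\frac{5\varrho}{(1-r)^2(\varrho-1)}\|x_0\|_A+rY.$$
Since $\|x_T\|_A\le\varrho^{-T}Y$, the theorem follows. $\square$

### A.5 Proofs of the Results in Section 4.3

Changing symmetric Hessians can imitate a fixed nonsymmetric matrix, one query at a time.

**Lemma 3.** Let $d\ge2$, $A\succ0$ and $\|g-A\xi\|_{A^{-1}}\le\gamma\|\xi\|_A$. Then $g=\tilde A\xi$ for a symmetric $\tilde A$ with $(1-\gamma)A\preceq\tilde A\preceq(1+\gamma)A$. Moreover, $\tilde A=\mathbb E[w(a)A^{1/2}aa^\top A^{1/2}]$ for $a\sim N(0,I)$ and a weight $w$ with $\mathbb Ew=1$ and $|w-1|\le\pi\gamma/2$.

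*Proof.* Any two unit vectors are exchanged by a reflection of a plane containing them. Hence there are orthonormal $b_1,b_2$ and $s\in[0,\gamma]$ such that $C=s(b_1b_1^\top-b_2b_2^\top)$ maps $A^{1/2}\xi$ to $A^{-1/2}(g-A\xi)$. Take $\tilde A=A^{1/2}(I+C)A^{1/2}$ and
$$w(a)=1+\tfrac{\pi s}2\operatorname{sign}\big(\langle a,b_1\rangle^2-\langle a,b_2\rangle^2\big).$$
By symmetry and $\mathbb E|\langle a,b_1\rangle^2-\langle a,b_2\rangle^2|=4/\pi$, we have $\mathbb Ew=1$ and $\mathbb E[w\,aa^\top]=I+C$. $\square$

*Proof of Theorem 3.* **The chain.** Since $\psi(q_0)<0$, there is $\epsilon\in(0,1)$ such that
$$\psi_0:=(1-\epsilon)\psi+\epsilon\mu=\sum_{l\ge-1}m_lz^l$$
vanishes at $q_0$. The boundary of $\mathcal S$ is a Jordan curve, so by Carathéodory's theorem $\psi$ extends continuously to the unit circle, with values in $\mathcal S$.

On the circle, let $\lambda(z)$ minimize $|\psi(z)-\lambda|^2-\gamma^2\lambda^2$ over $[\mu,L]$. The minimizer is unique, continuous in $z$ and invariant under conjugation, and the minimum is nonpositive. The function $\alpha=(1-\epsilon)\lambda+\epsilon\mu$ takes values in $[\mu,L]$ and satisfies
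$$|\psi_0-\alpha|\le\gamma(\alpha-\epsilon\mu)\le\gamma'\alpha,\qquad\gamma':=\gamma(1-\epsilon/\kappa)<\gamma.$$

Let $M$ and $H$ be the $n\times n$ Toeplitz matrices with symbols $\psi_0$ and $\alpha$, where $n>T$ and $M_{jk}=m_{k-j}$. Both are real, $H$ is symmetric, $\mu I\preceq H\preceq LI$, and $\|M\|\le2L$. Also $M_{jk}=0$ for $j>k+1$. Writing the bilinear forms as integrals over the circle and applying Cauchy–Schwarz gives
$$|v^\top(M-H)v'|\le\gamma'\|v\|_H\|v'\|_H\qquad\text{for all }v,v'.\tag{10}$$

Let $x^\circ=(q_0^j)_{j=1}^n$. The sum $\sum_{k\ge1}m_{k-j}q_0^k$ equals $-m_{-1}$ for $j=1$ and $0$ for $j\ge2$. Hence, with $\mathbf e_1$ the first basis vector,
$$\|Mx^\circ+m_{-1}\mathbf e_1\|\le\delta_n:=2L\Big(\sum_{k>n}q_0^{2k}\Big)^{1/2}.$$

**The instance.** Let $U$ be a uniformly random $d\times n$ matrix with orthonormal columns. Put
$$A=\mu I+U(H-\mu I)U^\top,\qquad \hat M=\mu I+U(M-\mu I)U^\top,\qquad x^*=Ux^\circ,$$
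and $f(x)=\frac12\|x-x^*\|_A^2$. By (10), $\|(\hat M-A)\xi\|_{A^{-1}}\le\gamma'\|\xi\|_A$ for all $\xi$.

For query $t$, let $w_t=\sum_ja_jy_j$, $s_t=\sum_ja_j$ and $\xi_t=w_t-s_tx^*$. A cohort loss $\frac12\|x-x^*\|_{\tilde A}^2$ returns $\tilde A\xi_t$. Treat the output as $w_{T+1}=\hat x$ with $s_{T+1}=1$.

Let $\Pi_t$ project onto the first $t$ coordinates. Consider the ideal game in which the replies are
$$g_t=\mu w_t+U(M-\mu I)\Pi_{t-1}U^\top w_t+s_tm_{-1}U\mathbf e_1.$$
By induction, $g_t$ depends on $U$ only through its first $t$ columns, and $w_t$ only through its first $t-1$. Given these, the remaining columns form a uniform frame in their orthogonal complement. The conditional mean of $\|(I-\Pi_{t-1})U^\top w_t\|^2$ is therefore at most $n\|w_t\|^2/(d-n)$. For any $\delta>0$ and $d$ large enough, Markov's inequality shows that with probability at least $0.9$,
$$\|(I-\Pi_{t-1})U^\top w_t\|\le\delta\|w_t\|\qquad\text{for all }t\le T+1.\tag{11}$$

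**The ideal replies are admissible.** Assume (11), and let $b=\|(I-\Pi_T)x^\circ\|\ge q_0^{T+1}$. Then
$$\|\xi_t\|\ge|s_t|b-\delta\|w_t\|,\qquad\|w_t\|\le\|\xi_t\|+|s_t|\|x^\circ\|.\tag{12}$$
For small $\delta$, these give $\|w_t\|+|s_t|\le C_0\|\xi_t\|$, where $C_0$ depends only on $q_0$ and $T$. Therefore
$$\|g_t-\hat M\xi_t\|\le3L\delta\|w_t\|+\delta_n|s_t|\le(\gamma-\gamma')\mu\|\xi_t\|,$$
once $n$ is large and $\delta$ is small. It follows that $\|g_t-A\xi_t\|_{A^{-1}}\le\gamma\|\xi_t\|_A$.

By Lemma 3, $g_t$ is the reply of a cohort satisfying Assumption 2 with $\zeta=0$. For $\gamma\le2/\pi$, this cohort is a reweighting of the clients $f_a(x)=\frac12\langle a,A^{1/2}(x-x^*)\rangle^2$. The adversary returns $g_t$ whenever it is admissible, and $A\xi_t$ otherwise. On the event (11), the real and ideal games coincide.

**The error.** Applying (12) at $t=T+1$ gives
$$\|\hat x-x^*\|\ge\frac{b-\delta\|x^\circ\|}{1+\delta}.$$
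Since $b/\|x^\circ\|\to q_0^T$ as $n\to\infty$, this is at least $\frac12q_0^T\|x^*\|$ for large $n$ and small $\delta$. Averaging over $U$ yields a fixed instance with the stated probability. $\square$
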